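# Contextual Online Decision Making with Arbitrary Estimable Functionals

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of Hu, Ai, Bates and Simchi-Levi (2025), the outcome distribution of each action is an unknown infinite mixture of known context-dependent distributions, and the utility of the action is a functional of that distribution. Their guarantees require a Lipschitz functional, an eigendecay condition and i.i.d. contexts. We determine which functionals can be optimized in this model: sublinear regret is possible if and only if the functional can be estimated from ordinary i.i.d. samples. No continuity or eigendecay is needed, and the contexts may be chosen by an adaptive adversary.

Quantitatively, an estimation rate $n^{-\alpha}$ with $0<\alpha<1$ gives regret $\mathcal O\big(T^{1-\alpha/2}(K\log K\log M)^{\alpha/2}\big)$, where $K$ is the number of actions and $M$ bounds the norm of the mixing density. This is minimax optimal up to the power of $\log K$ whenever a two-point argument certifies the estimation rate, as it does for Lipschitz risk measures, quantiles and density values. The main tool is an online regression oracle that sees one outcome per round, yet withstands tests that use many independent outcomes per round. We also show that adversarial contexts can at most halve the exponent of the average regret, and that the factor one half is best possible.

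## 1 Introduction

A decision maker (DM) often cares about more than the mean outcome of an action. A hospital may rank treatments by median survival, and a lender may rank offers by tail risk. A platform may rank content generators by the expected dissimilarity of two of their outputs. In each case the utility is a functional $\mathcal T(P_{x,a})$ of the outcome distribution under context $x$ and action $a$. The DM observes one draw from $P_{x,a}$ and may never meet the same context again.

Hu et al. (2025) proposed one framework for such problems. They model $P_{x,a}$ as a mixture of a continuum of known distributions, learn its cumulative distribution function (CDF), and substitute the estimate into $\mathcal T$. This requires $\mathcal T$ to be Lipschitz in the $L^2$ distance between CDFs, which excludes general quantiles and density values.

Estimating the distribution in a stronger distance does not remove the restriction, because the model is too large to be learned in total variation. Yet with i.i.d. data, statisticians routinely estimate functionals of distributions that they cannot learn. This suggests the following question.

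> *Which functionals admit sublinear regret in the infinite-dimensional mixture model, and what determines the rate?*

Section 2 introduces the model and the estimation rate of a functional. Section 3 constructs the regression oracle and states its oracle inequality. Section 4 gives the decision-making algorithm, and Section 5 gives the lower bounds and the characterization. Proofs are in the appendices.

### 1.1 Related Works

**Contextual Bandits.** For dimension-free linear mean rewards, Abe and Long (1999) proved an upper bound of order $K^{1/2}T^{3/4}$ and a lower bound of order $K^{1/4}T^{3/4}$; see also Foster and Rakhlin (2020). Jin (2026) determined the finite-dimensional rate under adaptive contexts up to logarithms. There, adaptivity costs a power of $K$ but does not change the exponent of $T$. The general reduction of Foster et al. (2021) estimates the model in Hellinger distance, which is impossible here. Our algorithm borrows nested elimination from Auer (2002), and the conversion of mistake bounds by random exploration from Helmbold et al. (2000).

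**Distributional Objectives.** Cassel et al. (2018) and Kock et al. (2022) study bandits with functionals that are suitably continuous in the CDF. Dey et al. (2026) treat prospect-theoretic utilities through the eluder dimension. Zhang et al. (2022) study functional linear regression of CDFs. The closest work is Hu et al. (2025), whose regret is $\tilde{\mathcal O}(T^{(3\gamma+2)/(2\gamma+4)})$ under eigendecay of order $1/\gamma$. We know of no earlier guarantee in their model for general nonlinear functionals without continuity in the CDF.

**Forecasting against Tests.** Defensive forecasting (Vovk et al., 2005) and outcome indistinguishability (Dwork et al., 2021; Farina and Perdomo, 2026) construct forecasts that pass prescribed tests. Marcussen et al. (2025) relate multicalibration to the distinguishability of product distributions. Our tests are e-variables (Grünwald et al., 2024) evaluated on many outcomes at a single context, which the forecaster never observes. The relative-entropy potential is familiar from multiplicative weights (Hardt and Rothblum, 2010). Our use of imagined extra samples was suggested by the conditioning arguments of Raghavendra and Tan (2012) and Brandão and Harrow (2013).

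**Functional Estimation.** We use the classical links between estimation, testing and moduli of continuity (Le Cam, 1986; Donoho and Liu, 1991; Polyanskiy and Wu, 2019).

### 1.2 Our Contributions

**A characterization: Learnable means estimable.** We bound the minimax regret of every bounded functional from above and below by its i.i.d. estimation rate. One is sublinear exactly when the other tends to zero (Corollary 5.2). The outcome space need not be the real line.

**A regression oracle: Every i.i.d. estimator can be used in context.** Take an estimator that attains accuracy $\varepsilon$ from $n$ i.i.d. samples, for a parameter in any metric space. We turn it into an online contextual predictor that errs by more than $3\varepsilon$ in an expected $\mathcal O(n^2\log M\log T)$ rounds (Theorem 3.3). No dimension or covering number enters the bound.

**Sharp rates: The square is necessary.** We obtain the minimax regret in $T$, $K$ and $M$, up to a power of $\log K$, for several broad classes of functionals (Corollary 5.4). We also exhibit functionals whose regret has different exponents under i.i.d. and adversarial contexts (Theorem 5.5).

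**Notation:** $P^n$ is the $n$-fold product of $P$, $[n]=\{1,\dots,n\}$, and $z_{<j}=(z_1,\dots,z_{j-1})$. For a measure $\theta$ and a Markov kernel $\phi$, we write $\theta\phi=\int\phi(w,\cdot)\,\theta(dw)$. The divergences $\mathrm{KL}$, $\chi^2$ and $\mathrm{TV}$ are the usual ones, and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Logarithms are natural. The letters $c,C$ denote positive universal constants unless stated otherwise.

## 2 Model Setup and Estimation Rate

### 2.1 Model Setup

Fix a standard Borel outcome space $S$, a nonempty set $\mathcal P$ of distributions on $S$, and a known functional $\mathcal T:\mathcal P\to[0,1]$. We assume nothing else about $\mathcal P$ or $\mathcal T$. Throughout, $K\ge2$, $M\ge2$ and $B=2\log M$.

**Functional-Regression Model:** A *basis* consists of a context set $\mathcal X$, a standard Borel probability space $(\Omega,\nu)$, and Markov kernels $\phi_{x,a}$ from $\Omega$ to $S$ for $x\in\mathcal X$ and $a\in[K]$. The DM knows the basis.

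**Assumption 2.1.** There is an unknown probability measure $\theta^*$ on $\Omega$ with $\|d\theta^*/d\nu\|_{L^2(\nu)}\le M$ such that
$$P_{x,a}=\theta^*\phi_{x,a}\in\mathcal P\qquad\text{for all }x,a.$$

For real outcomes this is the regression model of Hu et al. (2025), written with measures in place of CDFs. Jensen's inequality gives $\mathrm{KL}(\theta^*\|\nu)\le B$.

We take $\mathcal X$ countable to avoid measurable selection. The upper bounds hold unchanged for general $\mathcal X$ if the kernels, estimators and utilities are jointly measurable in the context.

**Decision-Making Model:** In round $t$, the DM sees $x_t$, chooses $a_t\in[K]$, and observes a fresh draw $y_t\sim P_{x_t,a_t}$. The regret is
$$\mathrm{Reg}(T)=\sum_{t=1}^T\Big(\max_a\mathcal T(P_{x_t,a})-\mathcal T(P_{x_t,a_t})\Big).$$
Define
$$\mathfrak R_T^{\rm adv}(K,M)=\sup_{\text{basis}}\ \inf_{\text{algorithm}}\ \sup_{\theta^*,\ \text{contexts}}\mathbb E[\mathrm{Reg}(T)],$$
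where $x_t$ may depend on $\theta^*$ and on the entire past. Define $\mathfrak R_T^{\rm iid}(K,M)$ in the same way, with i.i.d. contexts from an unknown distribution. Clearly $\mathfrak R_T^{\rm iid}\le\mathfrak R_T^{\rm adv}$.

### 2.2 Estimation Rate

For a distribution $Q$ on $S$ and $R\ge1$, let
$$\mathcal P(Q,R)=\{P\in\mathcal P:\ P\ll Q,\ \|dP/dQ\|_{L^2(Q)}\le R\}.$$
By data processing for $\chi^2$, Assumption 2.1 implies $P_{x,a}\in\mathcal P(\nu\phi_{x,a},M)$. The DM knows the centre $\nu\phi_{x,a}$, which leads to the following definition.

**Definition 2.2.** The *estimation rate* $\varepsilon_n(R)$ is the infimum of all $\varepsilon>0$ with the following property. For every $Q$ there is a measurable $\hat\tau:S^n\to[0,1]$ such that
$$P^n\big(|\hat\tau-\mathcal T(P)|>\varepsilon\big)\le1/8\qquad\text{for all }P\in\mathcal P(Q,R).$$
We set $\varepsilon_0(R)=1$. We call $\mathcal T$ *estimable* if $\varepsilon_n(R)\to0$ for every $R$.

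This definition involves no contexts, actions or mixtures. The sequence $\varepsilon_n(R)$ is nonincreasing in $n$, and any estimator that works uniformly over $\mathcal P$ bounds it from above.

**Example 2.3 (Lipschitz functionals).** Let $S\subset\mathbb R$, and let $\mathcal T$ be Lipschitz in the supremum distance between CDFs. This includes the mean, variance and conditional value at risk of bounded outcomes. After rescaling, it includes every functional allowed by Hu et al. (2025). The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality gives $\varepsilon_n=\mathcal O(n^{-1/2})$.

**Example 2.4 (Scores of several outcomes).** Let $\mathcal T(P)=\int g\,dP^r$ for any measurable $g:S^r\to[0,1]$. Averaging over disjoint blocks gives $\varepsilon_n=\mathcal O(\sqrt{r/n})$. This functional need not be continuous in the CDF.

**Example 2.5 (Medians with vanishing density).** Fix $\kappa\ge1$. Let $\mathcal P$ consist of the distributions on $[0,1]$ that give every subinterval of length $u$ mass at least $u^\kappa/2$, and let $\mathcal T$ be the median. By DKW, the sample median gives $\varepsilon_n=\mathcal O(n^{-1/(2\kappa)})$.

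**Example 2.6 (Density values).** Let $\mathcal P$ consist of the densities $p\le2$ on $[0,1]$ with $s$-Hölder norm at most $2$, and let $\mathcal T(P)=p(1/2)/2$. Kernel estimators give $\varepsilon_n=\mathcal O(n^{-s/(2s+1)})$ (Tsybakov, 2009).

## 3 Functional Regression and Oracle Inequality

### 3.1 Functional Regression

We would like to run an estimator on $n$ samples from $P_{x,a}$, but we do not have them. Instead, we run it on synthetic samples from a fitted distribution $\hat P$. If its answer is wrong, then the estimator itself distinguishes $\hat P$ from $P_{x,a}$. It therefore suffices to fit distributions that many-sample tests can rarely refute.

**Definition 3.1.** A *$k$-sample bet against $\hat P$* is a measurable function $\Psi:S^k\to(0,\infty)$ such that $\log\Psi$ is bounded and $\int\Psi\,d\hat P^k\le1$.

The value of a bet under the true distribution $P$ is $\int\log\Psi\,dP^k$. In general, a single observation gives no unbiased estimate of this value. Algorithm 1 compensates by maintaining distributions over imagined draws from $\theta^*$. Such draws can be passed through the kernel of any future context.

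---

**Algorithm 1: Update**

**State:** a distribution $\hat\theta$ on $\Omega$ and, for each $j\in[k]$, a distribution $\rho_j$ on $\Omega^{j-1}$. Initially $\hat\theta=\nu$ and $\rho_j=\nu^{j-1}$. The space $\Omega^0$ is a single point.

**Input:** a kernel $\phi$, a $k$-sample bet $\Psi$ against $\hat P=\hat\theta\phi$, and one outcome $y$.

1. Divide $\Psi$ by $\int\Psi\,d\hat P^k$. Set $\Psi_0=1$, and for $j\in[k]$ set
$$\Psi_j(z_1,\dots,z_j)=\int\Psi(z_1,\dots,z_k)\prod_{i>j}\hat P(dz_i),\qquad\psi_j=\Psi_j/\Psi_{j-1}.$$
2. For $\mathbf w\in\Omega^{j-1}$ and $z\in S$, set
$$\ell_j(\mathbf w,z)=\int\psi_j(z_{<j},z)\prod_{i<j}\phi(w_i,dz_i),\qquad\mu_j(z)=\int\ell_j(\mathbf w,z)\,\rho_j(d\mathbf w),\qquad\bar\mu=\frac1k\sum_{j=1}^k\mu_j.$$
3. Update
$$\rho_j(d\mathbf w)\leftarrow\frac{\ell_j(\mathbf w,y)}{\mu_j(y)}\,\rho_j(d\mathbf w),\qquad\hat\theta(dw)\leftarrow\Big(\int\bar\mu(z)\,\phi(w,dz)\Big)\hat\theta(dw).$$

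---

Each $\rho_j$ receives a Bayesian update, with the $j$th factor of the bet as its likelihood. The fitted measure $\hat\theta$ is reweighted by the average of the resulting predictive densities.

We next specify the predictions and the bets. Let $\tau(P)$ be a parameter with values in a metric space $(\mathcal V,d)$, and let $\hat\tau:S^n\to\mathcal V$ be an estimator. We require $d(\hat\tau(\cdot),\hat\tau(\cdot))$ and each $d(\hat\tau(\cdot),v)$ to be measurable. We say that $\hat\tau$ is *$\varepsilon$-accurate at $P$* if
$$P^n\big(d(\hat\tau,\tau(P))>\varepsilon\big)\le1/8.$$

---

**Algorithm 2: Regression Oracle**

**Parameters:** $n$, $\varepsilon$ and $\delta\in(0,1/2]$. Set $m=\lceil16\log(1/\delta)\rceil$, and keep the state of Algorithm 1 with $k=2nm$.

**Prediction,** given a kernel $\phi$ and an estimator $\hat\tau$:

1. Set $\hat P=\hat\theta\phi$ and
$$G=\Big\{\mathbf z\in S^n:\ \hat P^n\{\mathbf z':d(\hat\tau(\mathbf z),\hat\tau(\mathbf z'))\le2\varepsilon\}\ge\tfrac12\Big\}.$$
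2. If $\hat P^n(G)>0$, draw $\hat{\mathbf z}$ from $\hat P^n$ conditioned on $G$, and predict $\hat v=\hat\tau(\hat{\mathbf z})$. Set $E=\{(\mathbf z,\mathbf z')\in S^{2n}:d(\hat\tau(\mathbf z),\hat v)>2\varepsilon\}$.
3. Otherwise predict any fixed $\hat v$. Set $E=\{(\mathbf z,\mathbf z')\in S^{2n}:d(\hat\tau(\mathbf z),\hat\tau(\mathbf z'))\le2\varepsilon\}$.

**Feedback,** given an outcome $y$ for this prediction: call Algorithm 1 with $\phi$, $y$ and
$$\Psi(\mathbf u_1,\dots,\mathbf u_m)=1-\delta+\delta\prod_{i=1}^m\Big(\tfrac12+\mathbb 1_E(\mathbf u_i)\Big),\qquad\mathbf u_i\in S^{2n}.$$

---

A prediction that receives no feedback leaves the state unchanged.

### 3.2 Oracle Inequality

In both theorems below, $\mathrm{KL}(\theta^*\|\nu)\le B$. The kernels, bets and estimators may be chosen adaptively, even with knowledge of $\theta^*$. Conditionally on everything that precedes it, the outcome $y_t$ has distribution $P_t=\theta^*\phi_t$.

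**Theorem 3.2.** Run Algorithm 1 on inputs $(\phi_t,\Psi_t,y_t)$, where the functions $|\log\Psi_t|$ have a common deterministic bound. Then for every $T$,
$$\mathbb E\sum_{t=1}^T\int\log\Psi_t\,dP_t^k\ \le\ \frac{k(k+1)}2\,B.$$

Thus an opponent who receives $k$ fresh outcomes in every round can win only a bounded total amount against a forecaster who receives one.

**Theorem 3.3.** Suppose that in each round at most one prediction of Algorithm 2 receives feedback, and that this prediction is selected before the outcome is drawn. Let $\mathcal U\subseteq[T]$ be the set of rounds with feedback, and let $\hat v_t$ be the selected prediction. If its estimator is always $\varepsilon$-accurate at $P_t$, then
$$\mathbb E\,\#\{t\in\mathcal U:\ d(\hat v_t,\tau(P_t))>3\varepsilon\}\ \le\ 64\,n^2B\,\lceil16\log(1/\delta)\rceil+3\delta\,\mathbb E|\mathcal U|.$$

For example, let $\hat\tau$ be the empirical CDF and take $\delta=1/T$. Under adversarial contexts, the oracle predicts the whole conditional CDF to uniform accuracy $\varepsilon$ in all but an expected $\mathcal O(B\varepsilon^{-4}\log T)$ rounds.

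## 4 Algorithm

We run one oracle for each dyadic sample size and use the oracles in order to discard actions. Oracles with small sample sizes make few mistakes, so they need little exploration. Oracles with large sample sizes need more, but they explore only among actions that have passed the earlier ones.

---

**Algorithm 3: Contextual Decision Making with an Estimable Functional**

**Require:** $N=2^J$ and numbers $e_j>\varepsilon_{2^j}(M)$ for $0\le j<J$.

Set $q_j=2^j/(2N-1)$ for $0\le j\le J$. For each $j<J$, start a copy of Algorithm 2 with parameters $(n,\varepsilon,\delta)=(2^j,e_j,q_j/K)$. At a pair $(x,a)$, this copy uses the kernel $\phi_{x,a}$ and an estimator of $\mathcal T$ that is $e_j$-accurate on $\mathcal P(\nu\phi_{x,a},M)$.

**For** $t=1,\dots,T$:

1. Observe $x_t$ and set $\mathcal A_0=[K]$.
2. For $j=0,\dots,J-1$, obtain from oracle $j$ a prediction $\hat v_j(a)$ for each $a\in\mathcal A_j$, and set
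$$\mathcal A_{j+1}=\Big\{a\in\mathcal A_j:\ \hat v_j(a)\ge\max_{b\in\mathcal A_j}\hat v_j(b)-6e_j\Big\}.$$
3. Draw $j_t\sim q$, play a uniformly random $a_t\in\mathcal A_{j_t}$, and observe $y_t$.
4. If $j_t<J$, give $y_t$ to oracle $j_t$ as feedback on its prediction for $a_t$.

---

**Theorem 4.1.** Let $T\ge BK\log K$, and let $N$ be the largest power of two with $N\le\sqrt{T/(BK\log K)}$. For every $\mathcal P$ and $\mathcal T$,
$$\mathfrak R_T^{\rm adv}(K,M)\ \le\ C\,\frac TN\sum_{n=1}^N\varepsilon_{n-1}(M)\log\frac{eN}n.$$
In particular, if $\varepsilon_n(M)\le An^{-\alpha}$ for all $n\ge1$, with $A\ge1$ and $0<\alpha<1$, then for all $T$,
$$\mathfrak R_T^{\rm adv}(K,M)\le C_\alpha A\,T\Big(\frac{BK\log K}T\Big)^{\alpha/2}.$$

The weights $N^{-1}\log(eN/n)$ sum to at most $2$. The regret per round is therefore bounded by a constant times an average of i.i.d. estimation errors, at sample sizes up to about $\sqrt{T/(BK\log K)}$.

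For the functionals of Hu et al. (2025), the bound has order $(K\log K\log M)^{1/4}T^{3/4}$. It needs none of their regularity conditions on the basis, and it replaces their linear dependence on $M$ by a logarithmic one. Its exponent is smaller than theirs when $\gamma>2/3$. For smaller $\gamma$, their bound benefits from eigendecay that we do not assume.

## 5 Lower Bounds and Characterization

Our first lower bound applies to every functional.

**Theorem 5.1.** For every $\mathcal P$, $\mathcal T$ and $T$,
$$\mathfrak R_T^{\rm iid}(K,M)\ge c\,T\,\varepsilon_T(\sqrt M).$$

Combining it with Theorem 4.1 answers the first part of our question.

**Corollary 5.2.** For each fixed $K\ge2$, the following are equivalent.

1. $\mathcal T$ is estimable.
2. $\mathfrak R_T^{\rm iid}(K,M)=o(T)$ for every $M$.
3. $\mathfrak R_T^{\rm adv}(K,M)=o(T)$ for every $M$.

Moreover, if $\mathfrak R_T^{\rm iid}(K,M^2)=\mathcal O(T^{1-\alpha})$ with $0<\alpha<1$, then $\mathfrak R_T^{\rm adv}(K,M)=\mathcal O(T^{1-\alpha/2})$.

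Lipschitz continuity in total variation is not sufficient. Consider $\mathcal T(P)=\mathrm{TV}(P,\mathrm{Unif}[0,1])$ on all densities. Random densities with values $1\pm\frac12$ on a fine enough grid have $\mathcal T=1/4$, but $n$ samples cannot distinguish them from the uniform density (Paninski, 2008). This functional is not estimable, and its minimax regret is linear.

To obtain sharp rates, define the two-point modulus
$$\omega(h)=\sup\{\mathcal T(P_1)-\mathcal T(P_0):\ P_0,P_1\in\mathcal P,\ \chi^2(P_1\|P_0)\le h\}.$$

**Theorem 5.3.** For every $\mathcal P$, $\mathcal T$ and $T\ge K$,
$$\mathfrak R_T^{\rm iid}(K,M)\ge\frac T4\,\omega\Big(\frac1{24}\sqrt{BK/T}\Big).$$

**Corollary 5.4.** Let $0<\alpha<1$. Suppose that $\varepsilon_n(R)=\mathcal O(n^{-\alpha})$ uniformly in $R$, and that $\omega(h)\gtrsim h^\alpha$ for $0<h\le1$. Then for $T\ge BK$,
$$T\Big(\frac{BK}T\Big)^{\alpha/2}\ \lesssim\ \mathfrak R_T^{\rm iid}\ \le\ \mathfrak R_T^{\rm adv}\ \lesssim\ T\Big(\frac{BK\log K}T\Big)^{\alpha/2},$$
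with constants depending only on $(\mathcal P,\mathcal T)$. The hypotheses hold in each of the following cases.

| Functional | $\alpha$ | Minimax order in $T$ |
|---|---|---|
| Any nonconstant functional from Example 2.3 or 2.4, with $\mathcal P$ convex | $1/2$ | $T^{3/4}$ |
| The median of Example 2.5 | $1/(2\kappa)$ | $T^{1-1/(4\kappa)}$ |
| The density value of Example 2.6 | $s/(2s+1)$ | $T^{(3s+2)/(4s+2)}$ |
| Any quasi-linear functional with Hellinger modulus of order $h^\alpha$ | $\alpha$ | $T^{1-\alpha/2}$ |

In the last row, *quasi-linear* means that $\mathcal P$ and all sets $\{\mathcal T\le v\}$ and $\{\mathcal T\ge v\}$ are convex. The Hellinger modulus is $\sup\{|\mathcal T(P)-\mathcal T(P')|:H^2(P,P')\le h\}$ for $0<h\le2$.

For the functionals in the table, adversarial contexts cost at most a power of $\log K$. For other functionals they change the exponent of $T$.

**Theorem 5.5.** For every $\beta\in(0,1/6)$ there is a pair $(\mathcal P,\mathcal T)$ on a countable outcome space such that, for every fixed $M\ge2$,
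$$\mathfrak R_T^{\rm adv}(2,M)=\Theta(T^{1-\beta}),\qquad\mathfrak R_T^{\rm iid}(2,M)=\mathcal O\big(T^{1-\frac{2\beta}{1+2\beta}}\big).$$

For instance, $\beta=1/8$ gives order $T^{7/8}$ against an adversary and at most $T^{4/5}$ under i.i.d. contexts. Letting $\beta\to0$ shows that the exponent $\alpha/2$ in Corollary 5.2 cannot be replaced by $c\alpha$ for any $c>1/2$.

## 6 Conclusion and Discussion

The infinite-dimensional mixture model supports decision making with exactly the estimable functionals. The general price of moving from i.i.d. estimation to contextual decisions is a square in the sample size, and it cannot be reduced. Three directions remain open.

**Computation:** The oracle is explicit, but it integrates over $\Omega^{k-1}$ and $S^k$. We make no claim of polynomial running time. We do not know whether an efficient i.i.d. estimator always yields an efficient contextual algorithm.

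**Exact rates for all functionals:** When the two-point modulus does not match the estimation rate, Theorems 4.1 and 5.1 determine the number of rounds needed only up to a square. Theorem 5.5 shows that an exact formula must depend on how contexts are generated. Our lower bounds also take the worst case over bases, so particular bases may allow faster rates.

**Nonlinear models:** Suppose each outcome is generated from $r$ independent draws from $\theta^*$, as when it is the largest of $r$ bids. Our upper bounds then apply on $(\Omega^r,\nu^r)$ with $M$ replaced by $M^r$, so $B$ becomes $rB$. General nonlinear dependence on $\theta^*$ is not covered.

## References

- N. Abe and P. Long (1999). Associative reinforcement learning using linear probabilistic concepts. *ICML*.
- P. Auer (2002). Using confidence bounds for exploitation-exploration trade-offs. *JMLR*.
- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
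- F. Brandão and A. Harrow (2013). Quantum de Finetti theorems under local measurements with applications. *STOC*.
- A. Cassel, S. Mannor and A. Zeevi (2018). A general approach to multi-armed bandits under risk criteria. *COLT*.
- D. Dey, S. Bhore and A. Ghosh (2026). Risk-sensitive non-parametric and kernel bandits. arXiv:2611.06489.
- D. Donoho and R. Liu (1991). Geometrizing rates of convergence, II. *Ann. Statist.*
- C. Dwork, M. Kim, O. Reingold, G. Rothblum and G. Yona (2021). Outcome indistinguishability. *STOC*.
- G. Farina and J. C. Perdomo (2026). Defensive generation. arXiv:2602.21390.
- D. Foster, S. Kakade, J. Qian and A. Rakhlin (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.
- D. Foster and A. Rakhlin (2020). Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*.
- P. Grünwald, R. de Heide and W. Koolen (2024). Safe testing. *JRSS B*.
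- M. Hardt and G. Rothblum (2010). A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*.
- D. Helmbold, N. Littlestone and P. Long (2000). Apple tasting. *Inform. and Comput.*
- H. Hu, R. Ai, S. Bates and D. Simchi-Levi (2025). Contextual online decision making with infinite-dimensional functional regression. arXiv:2501.18359.
- T. Jin (2026). Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170.
- A. Kock, D. Preinerstorfer and B. Veliyev (2022). Functional sequential treatment allocation. *JASA*.
- L. Le Cam (1986). *Asymptotic Methods in Statistical Decision Theory*. Springer.
- C. Marcussen, A. Putterman and S. Vadhan (2025). Characterizing the distinguishability of product distributions through multicalibration. *CCC*.
- L. Paninski (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inform. Theory*.
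- Y. Polyanskiy and Y. Wu (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
- P. Raghavendra and N. Tan (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.
- A. Tsybakov (2009). *Introduction to Nonparametric Estimation*. Springer.
- V. Vovk, A. Takemura and G. Shafer (2005). Defensive forecasting. *AISTATS*.
- Q. Zhang, A. Makur and K. Azizzadenesheli (2022). Functional linear regression of cumulative distribution functions. arXiv:2205.14545.

## A Useful Math Theorems

The *error* of a possibly randomized test between two families is the sum of its two worst-case error probabilities.

**Theorem A.1 (Le Cam, 1986, Chapter 16).** Let $\mathcal Q_0,\mathcal Q_1$ be nonempty families of distributions dominated by a common probability measure.

(a) There is a test based on $n$ i.i.d. samples whose error is $\sup\int\min(d\bar P_0,d\bar P_1)$. Here $\bar P_i$ ranges over finite mixtures of $\{P^n:P\in\mathcal Q_i\}$.

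(b) If both families are convex and $H^2(P_0,P_1)\ge h$ for all $P_i\in\mathcal Q_i$, then this error is at most $e^{-nh/2}$.

The next lemma is a version of the binary search of Donoho and Liu (1991).

**Lemma A.2.** Let $\mathcal Q\subseteq\mathcal P$. Suppose that for every $v$ and $\Delta>0$ there is an $n$-sample test between $\mathcal Q\cap\{\mathcal T\le v\}$ and $\mathcal Q\cap\{\mathcal T\ge v+\Delta\}$ with error at most $\pi(\Delta)$. If $\Delta_0>0$ and $\sum_{l\ge0}\pi(2^l\Delta_0)\le1/96$, then some $n$-sample estimator of $\mathcal T$ is $\Delta_0$-accurate on $\mathcal Q$.

*Proof.* Put $\Delta_l=2^l\Delta_0$. Let test $(l,i)$ compare $\mathcal T\le i\Delta_l$ ("low") with $\mathcal T\ge(i+1)\Delta_l$ ("high"). Rounding at $1/2$ makes it deterministic and at most doubles its error. A *cell of level $l$* is an interval $[i\Delta_l,(i+2)\Delta_l]$ with $i\in\mathbb Z$.

Start from a cell that contains $[0,1]$. A cell of level $l+1$ has the form $[i,i+4]$ in units of $\Delta_l$. Replace it as follows.

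- If test $(l,i+1)$ says low, keep $[i,i+2]$.
- Otherwise, if test $(l,i+2)$ says high, keep $[i+2,i+4]$.
- Otherwise keep $[i+1,i+3]$.

If the old cell contains $\mathcal T(P)$ and neither test rejects a true hypothesis, then so does the new cell. At most three cells of each level contain $\mathcal T(P)$. Hence, for fixed $P$, at most six fixed tests per level matter. The failure probability is at most $12\sum_l\pi(\Delta_l)\le1/8$. Output the midpoint of the final cell, which has level $0$, clipped to $[0,1]$. ∎

## B Proofs in Section 3

**Proof of Theorem 3.2.** Normalizing a bet can only increase its logarithm, so we may assume that all bets are normalized. Fix a round and omit its index. By construction,
$$\Psi=\prod_{j=1}^k\psi_j,\qquad\int\psi_j(z_{<j},z)\,\hat P(dz)=1\quad\text{for every }z_{<j}.$$
By Fubini's theorem, $\int\mu_j\,d\hat P=1$ for each $j$. The updated $\hat\theta$ therefore has total mass $\int\bar\mu\,d\hat P=1$. Each updated $\rho_j$ has mass one by the definition of $\mu_j$.

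Consider the nonnegative potential
$$V=k\,\mathrm{KL}(\theta^*\|\hat\theta)+\sum_{j=1}^k\mathrm{KL}\big((\theta^*)^{j-1}\|\rho_j\big).$$
Initially,
$$V\le kB+\sum_{j=1}^k(j-1)B=\frac{k(k+1)}2B.$$
All update factors are bounded above and away from zero. Thus $V$ stays finite and has bounded increments.

If $\mathbf w\sim(\theta^*)^{j-1}$ and $z_i\sim\phi(w_i,\cdot)$ independently, then $z_{<j}\sim P^{j-1}$. By Jensen's inequality, the $j$th term of the sum in $V$ decreases by
$$\int\log\ell_j(\mathbf w,y)\,(\theta^*)^{j-1}(d\mathbf w)-\log\mu_j(y)\ \ge\ \int\log\psi_j(z_{<j},y)\,P^{j-1}(dz_{<j})-\log\mu_j(y).$$
Average over $y\sim P$ and sum over $j$. The conditional expected decrease of the sum is at least
$$\int\log\Psi\,dP^k-\sum_{j=1}^k\int\log\mu_j\,dP.\tag{1}$$

By two more applications of Jensen's inequality, the first term of $V$ decreases by
$$k\int\log\Big(\int\bar\mu(z)\,\phi(w,dz)\Big)\theta^*(dw)\ \ge\ k\int\log\bar\mu\,dP\ \ge\ \sum_{j=1}^k\int\log\mu_j\,dP.\tag{2}$$
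When (1) and (2) are added, the terms involving $\mu_j$ cancel. The conditional expected decrease of $V$ is therefore at least $\int\log\Psi\,dP^k$. Sum over the rounds and use $V\ge0$. ∎

**Proof of Theorem 3.3.** Fix a round in $\mathcal U$, and call it a *mistake* if $d(\hat v,\tau(P))>3\varepsilon$. We claim that
$$\hat P^{2n}(E)\le\tfrac12\ \text{ always},\qquad P^{2n}(E)\ge\tfrac34\ \text{ in every mistake}.\tag{3}$$

Suppose $\hat P^n(G)>0$. The first inequality holds because $\hat{\mathbf z}\in G$. In a mistake, $d(\hat\tau(\mathbf z),\tau(P))\le\varepsilon$ implies $d(\hat\tau(\mathbf z),\hat v)>2\varepsilon$. Hence $P^{2n}(E)\ge7/8$.

Suppose $\hat P^n(G)=0$. The first inequality follows from Fubini's theorem. Under $P^{2n}$, both estimates are within $\varepsilon$ of $\tau(P)$ with probability at least $3/4$, and then $E$ occurs. This proves (3).

By (3) and independence of the blocks, $\int\Psi\,d\hat P^k\le1$, so $\Psi$ is a bet. Its logarithm is bounded by a constant depending only on $\delta$, and
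$$\log\Psi\ge\log(1-\delta)\ge-2\delta.$$
In a mistake, dropping the summand $1-\delta$ gives
$$\int\log\Psi\,dP^k\ \ge\ \log\delta+m\Big(\tfrac34\log\tfrac32-\tfrac14\log2\Big)\ \ge\ \log\delta+\frac m8\ \ge\ \frac m{16}.$$

Rounds outside $\mathcal U$ can be represented by the bet $\Psi\equiv1$, which leaves the state unchanged. If $\mathsf M$ is the number of mistakes, Theorem 3.2 gives
$$\frac m{16}\,\mathbb E\mathsf M-2\delta\,\mathbb E|\mathcal U|\le k^2B=4n^2m^2B.$$
Since $m\ge12$, the result follows. ∎

## C Proofs in Section 4

**Proof of Theorem 4.1.** For $j<J$, let $F_{t,j}$ be the event that in round $t$ some $a\in\mathcal A_j$ satisfies $|\hat v_j(a)-\mathcal T(P_{x_t,a})|>3e_j$.

*Step 1: These events are rare.* Condition on all predictions in round $t$. On $F_{t,j}$, oracle $j$ receives feedback on a mistaken prediction with probability at least $q_j/K$. In total, it receives feedback in an expected $q_jT$ rounds. Theorem 3.3 with $\delta=q_j/K$ therefore gives
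$$\sum_{t=1}^T\mathbb P(F_{t,j})\le\frac K{q_j}\Big(C4^jB\log\frac K{q_j}+\frac{3q_j^2T}K\Big).$$
We have $4^j/q_j\le4q_jN^2$ and $BKN^2\le T/\log K$. Also $\log(K/q_j)\le C\log K\cdot\log(eN/2^j)$. Hence
$$\sum_{t=1}^T\mathbb P(F_{t,j})\le Cq_jT\log(eN/2^j).\tag{4}$$

*Step 2: The regret in one round.* Put $g_0=1$ and $g_j=12e_{j-1}$ for $j\ge1$. We claim that if none of $F_{t,0},\dots,F_{t,j-1}$ occurs, then $\mathcal A_j$ contains an optimal action and every action in $\mathcal A_j$ has regret at most $g_j$.

The claim is clear for $j=0$. Suppose it holds at level $j$ and $F_{t,j}$ does not occur. The prediction for an optimal action is then within $6e_j$ of the largest prediction, so that action survives. Every survivor has regret at most $3e_j+6e_j+3e_j=g_{j+1}$. This proves the claim.

Apply the claim at the first level $j<j_t$ where $F_{t,j}$ occurs, or at $j_t$ if there is no such level. Since the sets $\mathcal A_j$ are nested, the regret in round $t$ is at most
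$$g_{j_t}+\sum_{j<J}g_j\mathbb 1_{F_{t,j}}.$$

*Step 3: Summation.* By (4) and $q_j\le2^j/N$,
$$\mathbb E[\mathrm{Reg}(T)]\le C\,\frac TN\sum_{j=0}^J2^jg_j\log\frac{eN}{2^j}.$$
Let $e_j$ decrease to $\varepsilon_{2^j}(M)$. The terms with $j\le1$ are at most $C\log(eN)$, which is a constant times the term $n=1$ in the theorem. For $j\ge2$, monotonicity gives
$$2^j\varepsilon_{2^{j-1}}(M)\log\frac{eN}{2^j}\le4\sum_{2^{j-2}<n\le2^{j-1}}\varepsilon_{n-1}(M)\log\frac{eN}n.$$
This proves the first bound.

For the second bound, use $\varepsilon_{n-1}(M)\le2An^{-\alpha}$ and
$$\sum_{n=1}^Nn^{-\alpha}\log\frac{eN}n\le N^{1-\alpha}\int_0^1u^{-\alpha}\log\frac eu\,du.$$
When $T<BK\log K$, the second bound follows from $\mathrm{Reg}(T)\le T$. ∎

## D Proofs in Section 5

**Proof of Theorem 5.1.** Put $\varrho=\mathfrak R_T^{\rm iid}(K,M)/T$. Fix $Q$ and let $\mathcal Q=\mathcal P(Q,\sqrt M)$.

Use one context, $\Omega=S^2$ and $\nu=Q^2$. Action 1 outputs the first coordinate of $w$, and every other action outputs the second. For all $P,P'\in\mathcal Q$, the measure $\theta^*=P\otimes P'$ satisfies Assumption 2.1.

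Fix $v$ and $\Delta>0$. Take finitely supported priors on $\mathcal Q\cap\{\mathcal T\le v\}$ and $\mathcal Q\cap\{\mathcal T\ge v+\Delta\}$. If either set is empty, testing between them is trivial. Let $\bar P_0,\bar P_1$ be the resulting mixtures of $T$-fold products, and put $\eta=\int\min(d\bar P_0,d\bar P_1)$.

In experiment I, draw $P$ from the high prior and, independently, $P'$ from the low prior. In experiment II, swap the priors. Generate $T$ potential outcomes for each coordinate in advance. Their joint distributions in the two experiments are $\bar P_1\otimes\bar P_0$ and $\bar P_0\otimes\bar P_1$. Both dominate the product of $\min(\bar P_0,\bar P_1)$ with itself, which has mass $\eta^2$. Hence, for every algorithm and every $t$,
$$\mathbb P_{\rm I}(a_t\ne1)+\mathbb P_{\rm II}(a_t=1)\ge\eta^2.$$
Each of these events costs at least $\Delta$, so $\varrho\ge\Delta\eta^2/2$.

By Theorem A.1(a), the hypothesis of Lemma A.2 holds with $\pi(\Delta)=\sqrt{2\varrho/\Delta}$. Since $\sum_l\pi(2^l\Delta_0)\le5\sqrt{\varrho/\Delta_0}$, the lemma applies to every $\Delta_0>480^2\varrho$. As $Q$ was arbitrary, $\varepsilon_T(\sqrt M)\le480^2\varrho$. ∎

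**Proof of Corollary 5.2.** The weights in Theorem 4.1 have bounded sum, and for each fixed $n$ the weight tends to zero as $N\to\infty$. Thus statement 1 implies statement 3, which implies statement 2. Theorem 5.1 shows that statement 2 implies statement 1. For the last assertion, Theorem 5.1 gives $\varepsilon_n(M)=\mathcal O(n^{-\alpha})$, and Theorem 4.1 applies. ∎

**Proof of Theorem 5.3.** We place independent copies of the usual bandit lower bound (Auer et al., 2002) at many contexts, as Abe and Long (1999) do for linear rewards.

Let $h=\sqrt{BK/T}/24$, so that $h\le B$. Take $P_0,P_1\in\mathcal P$ with $\chi^2(P_1\|P_0)\le h$ and $\Delta=\mathcal T(P_1)-\mathcal T(P_0)>0$. Let the contexts be uniform on $[m]$, where $m=\lfloor B/h\rfloor\ge B/(2h)$.

Set $\Omega=S^{[m]\times[K]}$ and $\nu=P_0^{mK}$, and let $\phi_{x,a}$ output coordinate $(x,a)$. For $b\in[K]^m$, let $\theta_b$ be the product measure with factor $P_1$ at each coordinate $(x,b_x)$ and $P_0$ elsewhere. Then
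$$\|d\theta_b/d\nu\|_{L^2(\nu)}^2\le(1+h)^m\le e^B=M^2.$$

Draw $b$ uniformly. Fix a round $t$, a context $x$, and all entries of $b$ other than $b_x$. Let $\mathbb P_a$ be the law of the interaction when $b_x=a$. Let $\mathbb P_0$ be its law when all actions at $x$ have distribution $P_0$. Let $N_a$ count the plays of $(x,a)$ before round $t$, and let $G_a$ be the event that the algorithm would choose $a$ if shown $x$ in round $t$.

Put $s=\lfloor1/(32h)\rfloor$ and generate the outcomes of each pair in advance. The event $G_a\cup\{N_a>s\}$ depends on the outcomes of $(x,a)$ only through the first $s$ of them. Therefore
$$\mathbb P_a(G_a)\le\mathbb P_0(G_a)+\mathbb P_0(N_a>s)+\mathrm{TV}(P_1^s,P_0^s).$$
By Pinsker's inequality and $\mathrm{KL}\le\chi^2$, the last term is at most $\sqrt{sh/2}\le1/8$. Since $\sum_a\mathbb E_0N_a\le T/m$, Markov's inequality gives
$$\frac1K\sum_a\mathbb P_0(N_a>s)\le\frac T{mK(s+1)}\le\frac{64h^2T}{BK}=\frac19.$$
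Thus $K^{-1}\sum_a\mathbb P_a(G_a)\le\frac12+\frac19+\frac18<\frac34$. The context $x_t$ is independent of $b$ and of the past, so each round costs at least $\Delta/4$ in expectation. Take the supremum over $P_0,P_1$. ∎

**Proof of Corollary 5.4.** The displayed bounds follow from Theorems 4.1 and 5.3. For the first three rows, Section 2.2 gives the estimation rates, so it remains to bound $\omega$ from below. By monotonicity, it suffices to consider small $h$.

*First row.* Choose $P,P'$ with different utilities and put $P_s=(1-s)P+sP'$. The map $s\mapsto\mathcal T(P_s)$ is continuous, so it takes different values at some $0<a<b<1$. For $s,s'\in[a,b]$,
$$\chi^2(P_s\|P_{s'})\le\frac{2(s-s')^2}{\min(a,1-b)}.$$
Divide $[a,b]$ into $l$ equal steps. Some step changes the utility by at least a constant times $1/l$, while its divergence in either direction is $\mathcal O(l^{-2})$. Hence $\omega(h)\gtrsim\sqrt h$.

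*Second row.* Take
$$p_0(y)=\kappa2^{\kappa-1}|y-\tfrac12|^{\kappa-1},\qquad p_1(y)=\big(1+\sqrt h\,\mathrm{sign}(y-\tfrac12)\big)p_0(y).$$
Under $p_0$, each interval of length $u$ has mass at least $u^\kappa$. Both densities therefore lie in $\mathcal P$ when $h\le1/4$. Their $\chi^2$ divergence is $h$. The median increases by the number $u$ solving $(1+\sqrt h)2^{\kappa-1}u^\kappa=\sqrt h/2$, which has order $h^{1/(2\kappa)}$.

*Third row.* Add $u^s\xi((y-\frac12)/u)$ to the uniform density, where $\xi$ is a sufficiently small smooth compactly supported function with integral zero and $\xi(0)>0$. The divergence is $\mathcal O(u^{2s+1})$, and the utility increases by order $u^s$.

*Fourth row.* Suppose the Hellinger modulus lies between $2c_1h^\alpha$ and $C_1h^\alpha$. Within $\mathcal P(Q,R)$, the sets $\{\mathcal T\le v\}$ and $\{\mathcal T\ge v+\Delta\}$ are convex and dominated by $Q$. Their squared Hellinger distance is at least $(\Delta/C_1)^{1/\alpha}$. Theorem A.1(b) and Lemma A.2, with
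$$\pi(\Delta)=\exp\big(-\tfrac n2(\Delta/C_1)^{1/\alpha}\big),$$
give $\varepsilon_n(R)=\mathcal O(n^{-\alpha})$ uniformly in $R$.

Next choose $P_0,P_1$ with $H^2(P_0,P_1)\le h$ and $\mathcal T(P_1)-\mathcal T(P_0)\ge c_1h^\alpha$. Fix $s\in(0,1/2]$ with $C_1s^\alpha\le c_1/2$, and put $P_s=(1-s)P_0+sP_1$. Convexity of $H^2$ gives $H^2(P_s,P_0)\le sh$, so $\mathcal T(P_1)-\mathcal T(P_s)\ge c_1h^\alpha/2$. In terms of densities,
$$\chi^2(P_1\|P_s)\le\frac1s\int\frac{(p_1-p_0)^2}{p_0+p_1}\le\frac{2h}s.$$
Hence $\omega(h)\gtrsim h^\alpha$. ∎

**Proof of Theorem 5.5.** We use the distributions of Paninski (2008) at all scales at once. Let $D$ range over the powers of two, and let $S$ be the union of the sets $S_D=\{D\}\times[D]\times\{\pm1\}$. For $b=0$ or $b\in\{\pm\frac12\}^D$, define a distribution on $S_D$ and its utility by
$$P_{D,b}(D,i,\sigma)=\frac{1+\sigma b_i}{2D},\qquad\mathcal T(P_{D,b})=D^{-\beta}\,\mathbb 1\{b\ne0\}.$$
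These distributions form $\mathcal P$.

Give $\mathbb R^D$ the inner product $\langle f,g\rangle=D^{-1}\sum_if_ig_i$. Put $z(D,i,\sigma)=D\sigma\mathbf e_i$, where $\mathbf e_i$ is the $i$th coordinate vector, so that $\langle z(D,i,\sigma),g\rangle=\sigma g_i$. Under $P_{D,b}$, the vector $z$ has mean $b$ and satisfies $\mathbb E\langle z,g\rangle^2=\|g\|^2$.

We use one elementary bound. Let $X,X'\in\mathbb R^D$ be independent, with means $\mu,\mu'$ of norm at most $1$ and covariance operators $\Sigma,\Sigma'$ of norm at most $v$. Then
$$\mathrm{Var}\langle X,X'\rangle=\langle\mu,\Sigma'\mu\rangle+\langle\mu',\Sigma\mu'\rangle+\mathrm{tr}(\Sigma\Sigma')\le2v+Dv^2.\tag{5}$$

*Step 1: The adversarial upper bound.* An i.i.d. sample reveals $D$. The inner product of two half-sample averages of $z$ has mean $\|b\|^2\in\{0,1/4\}$. By (5), its variance is $\mathcal O(1/n+D/n^2)$. If $D\le cn^2$ for a small constant $c$, thresholding at $1/8$ recovers $\mathcal T$ with probability at least $7/8$. Otherwise the estimate $0$ has error at most $(cn^2)^{-\beta}$. Thus $\varepsilon_n=\mathcal O(n^{-2\beta})$, and Theorem 4.1 gives regret $\mathcal O(T^{1-\beta})$.

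*Step 2: The adversarial lower bound.* Choose $D\in[T,2T)$, and let $\nu$ be uniform on $\Omega=[2D]\times\{\pm1\}^2$. Draw $a^*\in\{1,2\}$ and $\xi\in\{\pm1\}^{2D}$ uniformly and independently, and set
$$\frac{d\theta^*}{d\nu}(l,\sigma_1,\sigma_2)=1+\xi_l\sigma_{a^*}.$$
This density has norm $\sqrt2\le M$.

A context is an injection $x:[D]\to[2D]$. On input $(l,\sigma_1,\sigma_2)$, the kernel $\phi_{x,a}$ outputs $(D,i,\sigma_a)$ if $l=x(i)$. If $l$ is outside the range of $x$, it outputs a uniform element of $S_D$. Therefore
$$P_{x,a}(D,i,\sigma)=\frac{1+\frac12\sigma\,\xi_{x(i)}\mathbb 1\{a=a^*\}}{2D},$$
and this distribution belongs to $\mathcal P$.

The adversary starts from any fixed injection. After each outcome $(D,i,\sigma)$, it replaces $x(i)$ by an index that has never been used. There are enough indices because $T\le D$.

In the likelihood of any history, each $\xi_l$ occurs in at most one factor. Averaging over $\xi$ therefore removes all dependence on $a^*$. The history is independent of $a^*$, so the expected regret is $TD^{-\beta}/2\ge T^{1-\beta}/4$.

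*Step 3: The i.i.d. upper bound.* Play uniformly for two batches of $u\ge3$ rounds. For each $D\le u^2$, we use these data to test whether $\mathcal T(P_{x,a})=D^{-\beta}$ at a new pair $(x,a)$.

Fix $D$. Let $I_{x,a}$ be the set of $i\in[D]$ such that $\nu\phi_{x,a}$ gives $\{(D,i,1),(D,i,-1)\}$ mass at most $2/D$. Then $|I_{x,a}|\ge D/2$. Let $z_{x,a}(y)=z(y)$ if $y=(D,i,\sigma)$ with $i\in I_{x,a}$, and let $z_{x,a}(y)=0$ otherwise. Define $A_{x,a}:L^2(\nu)\to\mathbb R^D$ by
$$A_{x,a}f=\iint f(w)\,z_{x,a}(y)\,\phi_{x,a}(w,dy)\,\nu(dw).$$
By Jensen's inequality,
$$\|A_{x,a}^*g\|^2\le\int\langle z_{x,a},g\rangle^2\,d(\nu\phi_{x,a})\le2\|g\|^2,$$
so $\|A_{x,a}\|^2\le2$.

Write $f^*=d\theta^*/d\nu$. Under $P_{x,a}$, the vector $z_{x,a}$ has mean $A_{x,a}f^*$ and covariance of norm at most $1$. If $\mathcal T(P_{x,a})=D^{-\beta}$, then $\|A_{x,a}f^*\|^2\in[1/8,1/4]$. Otherwise $A_{x,a}f^*=0$.

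Put $L=(u/\sqrt D)^{1/3}\ge1$ and $\lambda=L/u\le1/2$. On the first batch, write $A_t=A_{x_t,a_t}$ and run
$$f_1=0,\qquad f_{t+1}=f_t+\lambda A_t^*\big(z_{x_t,a_t}(y_t)-A_tf_t\big).$$
Condition on all contexts and actions in the batch, and let $r_t$ be the conditional mean of $f_t-f^*$. Then $r_{t+1}=(I-\lambda A_t^*A_t)r_t$, and hence
$$\|r_{t+1}\|^2\le\|r_t\|^2-\lambda\|A_tr_t\|^2.$$

Let $s$ be uniform on $[u]$, and let $A=A_{x,a}$ for a fresh context and a uniform action. Since $r_t$ depends only on earlier pairs, summing the last inequality gives
$$\mathbb E\|Ar_s\|^2\le\frac{M^2}{\lambda u}=\frac{M^2}L.$$
Each operator $I-\lambda A_t^*A_t$ is a contraction. Each step adds conditionally independent noise whose covariance has norm at most $2\lambda^2$. Given the pairs, $s$ and $A$, the covariance of $Af_s$ therefore has norm at most $v=4\lambda^2u=4L^2/u$.

Construct $f'_{s'}$ and $r'_{s'}$ in the same way from the second batch, and put $Z_D(x,a)=\langle Af_s,Af'_{s'}\rangle$. By Markov's inequality, both $\|Ar_s\|$ and $\|Ar'_{s'}\|$ are at most $1/40$, except with probability $\mathcal O(M^2/L)$. In that case, the conditional mean of $Z_D$ is within $1/32$ of $\|Af^*\|^2$. By (5), its conditional variance is
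$$\mathcal O(L^2/u+DL^4/u^2)=\mathcal O(1/L).$$
By Chebyshev's inequality, the test $Z_D>1/16$ is wrong with probability $\mathcal O(M^2/L)=\mathcal O(M^2D^{1/6}u^{-1/3})$.

Now define
$$\hat v(x,a)=\sum_{D\le u^2}D^{-\beta}\,\mathbb 1\{Z_D(x,a)>1/16\}.$$
The sum is over powers of two and $\beta<1/6$, so
$$\mathbb E|\hat v(x,a)-\mathcal T(P_{x,a})|\le u^{-2\beta}+CM^2u^{-1/3}\sum_{D\le u^2}D^{1/6-\beta}=\mathcal O(M^2u^{-2\beta}).$$

After the two batches, play an action that maximizes $\hat v(x_t,\cdot)$. The regret in such a round is at most the sum of the prediction errors of the two actions. The total expected regret is thus at most $2u+\mathcal O(M^2Tu^{-2\beta})$. Taking $u=\max\{3,\lceil T^{1/(1+2\beta)}\rceil\}$ completes the proof. ∎
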